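\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{mathtools, amssymb}
    \def\EE{\mathbb E}
    \def\eps{\varepsilon}
    \newtheorem{question}{Question}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{corollary}[theorem]{Corollary}
    \newtheorem{definition}[theorem]{Definition}
    \newtheorem{proposition}[theorem]{Proposition}
\usepackage[colorlinks]{hyperref}

\begin{document}

\title{On Counting Synthesizable Sets of Strands\\
over Three or More Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
An array-based DNA synthesizer can write $n$ strands in $t$ cycles
exactly when they have a common supersequence of length $t$.  Wang and
Chin asked how many sets of strands qualify, and their bounds are apart
by a factor exponential in $t$.  For every fixed alphabet size
$q \ge 3$ and all sufficiently large $n$, we determine this number up to
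a factor $1 \pm e^{-\Omega(n)}$, uniformly over all $t \ge q$.  It is
$q! \binom{S(t)}{n} e^{\theta_n t}$, where $S(t)$ is a partial sum of
higher-order Fibonacci numbers and $\theta_n \sim \gamma^n$ for an
explicit algebraic number $\gamma < 1$.  For each such $n$, the growth
in $t$ is purely exponential.  For every fixed $q \ge 3$, with no
restriction on $n$ or $t$, we also give a fully polynomial randomized
approximation scheme for the count.
\end{abstract}

\section{Introduction}

A DNA synthesis array grows many strands side by side.  In each cycle it
offers one letter, and each strand either takes the letter or waits.
The sequence $M = M_1 \dotsm M_t$ of offered letters is the
\emph{master lineup}, and the strands that can be written are its
subsequences.  Since the user may choose $M$, the information that the
machine can write is the logarithm of the number of sets of strands that
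fit \emph{some} lineup.

Wang and Chin \cite{WC24} posed this counting problem.  Over $q$
letters, a lineup has at most $S(t) = F_q(0) + \dotsb + F_q(t)$
subsequences, where $F_q$ is the $q$-bonacci sequence, and lineups that
cycle through the alphabet attain this number \cite{FHS04, WC24}.  So
the number of $n$-element sets lies between $\binom{S(t)}n$ and
$q^t \binom{S(t)}n$.  Wang and Chin gave further lower bounds by storing
information in the lineup, but a gap exponential in $t$ remains.

Other works ask related questions.  Lenz et al.\ \cite{LLR20, LMR21}
count the subsequences of one fixed periodic lineup.  Jiang and Li
\cite{JiL95}, Makarychev et al.\ \cite{MRR22}, and Elishco and Huleihel
\cite{ElH23} study the time needed by random strands.  Moav et al.\
\cite{MGY25} allow several letters per cycle.  Our problem is to count a
union of $q^t$ overlapping families, in which testing membership is
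already NP-complete \cite{RaU81}.

\subsection{Problem statements}

Fix an alphabet $\Sigma$ of size $q \ge 3$.  Let $N_n(t)$ be the number
of ordered $n$-tuples of words, possibly empty, that have a common
supersequence of length $t$.  Let $N^*_n(t)$ be the number of
$n$-element sets with this property.  These are the quantities in
\cite[Questions~5 and~6]{WC24}.

\begin{question}\label{que:1}
What are $N_n(t)$ and $N^*_n(t)$ up to a factor close to $1$?
Equivalently, how much information can the machine write, up to a small
fraction of one bit in total?
\end{question}

We reach the answer through six smaller questions.

\begin{question}\label{que:2}
How many subsequences does a lineup lose by departing from a cycle?
\end{question}

\begin{question}\label{que:3}
What does the lineup look like in a uniformly random tuple
$(M, x^1, \dotsc, x^n)$ of a lineup and $n$ subsequences?
\end{question}

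\begin{question}\label{que:4}
How likely are these subsequences to fit a second lineup?
\end{question}

\begin{question}\label{que:5}
For how long can two ways of writing the same strands stay apart?
\end{question}

\begin{question}\label{que:6}
What are $N_n(t)$ and $N^*_n(t)$ when $n$ exceeds a constant?
\end{question}

\begin{question}\label{que:7}
Can they be approximated efficiently for all $n$ and $t$?
\end{question}

Each of these is treated in the section with the same number.

\subsection{The answers}

Let $\phi \in (1, 2)$ solve $\phi^{-1} + \dotsb + \phi^{-q} = 1$, and put
\[
    \gamma \coloneqq 1 - \frac{\phi^{-q} - \phi^{-q-1}}
    {\phi^{-1} + 2\phi^{-2} + \dotsb + q\phi^{-q}}.
\]
For DNA, $q = 4$ and $\gamma \approx 0.98026$.

\begin{theorem}\label{thm:main}
Fix $q \ge 3$.  There are $c, n_0 > 0$ such that, for every $n \ge n_0$,
there are numbers $K_n = 1 + O(e^{-cn})$ and
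$\theta_n = \gamma^n (1 + O(e^{-cn}))$ with
\begin{align*}
    N_n(t) &= q!\, K_n S(t)^n e^{\theta_n t}
        \bigl(1 + O(e^{-c(n + \gamma^n t)})\bigr), \\
    N^*_n(t) &= q!\, K_n \tbinom{S(t)}{n} e^{\theta_n t}
        \bigl(1 + O(e^{-c(n + \gamma^n t)})\bigr)
\end{align*}
for all $t \ge q$.  The implied constants depend only on $q$.
\end{theorem}

Thus the freedom to choose the lineup is worth $\theta_n \sim \gamma^n$
nats per cycle.  For fixed $n \ge n_0$, both counts are asymptotic to a
constant times $(\phi^n e^{\theta_n})^t$, with no polynomial or periodic
correction.  The second theorem covers every $n$.

\begin{theorem}\label{thm:fpras}
Fix $q \ge 3$.  There is a randomized algorithm that, given $n$, $t$,
and $\xi \in (0, 1/2)$, runs in time polynomial in $n$, $t$, and
$1/\xi$, and with probability at least $3/4$ outputs $N_n(t)$ and
$N^*_n(t)$ up to a factor $1 \pm \xi$.
\end{theorem}

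Below, $c$ and $C$ are positive constants that depend only on $q$ and
may change from one occurrence to the next.  We write $\eps$ for
$e^{-cn}$, with the same convention.  Until Section~\ref{sec:alg}, $n$
is large in terms of $q$.  We put $\rho \coloneqq \gamma^n$.

\section{Answering Question~\ref{que:2}}

\subsection{A homogeneous count}

Let $[V]$ be the set of subsequences of a word $V$, and let
$Z(V) \coloneqq |[V]|$.  Subsequences are embedded greedily from the
left.  Let $V/x$ be the suffix of $V$ that remains after embedding $x$.
Put
\[ Y(V) \coloneqq (q - 1) Z(V) + 1, \]
and put $Y(V/x) \coloneqq 1$ if $x \notin [V]$.  Sorting subsequences by
their first letter gives
\begin{equation}\label{eq:rec}
    Y(V) = \sum_{a \in \Sigma} Y(V/a), \qquad Y(aV) \le 2Y(V).
\end{equation}
Let $T(t) \coloneqq (q - 1) S(t) + 1$, with $T(t) \coloneqq 1$ for
$t < 0$.  Then $T(t) = T(t - 1) + \dotsb + T(t - q)$ for $t \ge 0$.  The
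number $F_q(t)$ counts the compositions of $t$ into parts at most $q$.
Up to a factor $1 + O(e^{-ct})$, it equals
$\phi^t / \sum_{j=1}^q j\phi^{-j}$, and $S(t)$ and $T(t)$ are constant
multiples of $\phi^t$.

\begin{definition}
A \emph{defect} of $V$ is an index $s$, $0 \le s \le |V| - q$, such that
the window $V_{s+1} \dotsm V_{s+q}$ repeats a letter.  A word of length
at least $q$ without defects is \emph{cyclic}.  Its \emph{order} is the
map that sends each letter to the letter following it.  The
\emph{weight} of any word $V$ is $w(V) \coloneqq Y(V) / T(|V|)$.
\end{definition}

There are $q!$ cyclic words of each length $t \ge q$, and they have
weight $1$.  Suppose that $s$ is a defect, and that the two adjacent
windows exist and do not repeat a letter.  Then the letters from $V_s$
onward must read
\begin{equation}\label{eq:kink}
    a_1 \, a_2 a_3 \dotsm a_q \, a_2 \, a_1.
\end{equation}
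The successor of $a_1$ is $a_2$ in the order before this defect and
$a_3$ in the order after it.  So a lone defect changes the order.  This
is the main place where we need $q \ge 3$.

\subsection{The price of defects}

\begin{lemma}\label{lem:weight}
There is a constant $\gamma' < \gamma$ such that the following hold for
every word $V$ with $D$ defects.
\begin{itemize}
\item[(a)] $w(V) \le e^{-cD}$.  If $|V| \ge q$, then $w(V) \ge e^{-CD}$.
\item[(b)] Let $V$ begin and end with cyclic words of length $n$.  Then
    $w(V) = \gamma \pm \eps$ if $D = 1$, and $w(V) \le \gamma'$ if
    $D \ge 2$.
\item[(c)] If $\Gamma$ is cyclic of length $n$, then
    $w(U \Gamma V) = (1 \pm \eps)\, w(U\Gamma)\, w(\Gamma V)$ for every
    word $U$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $t = |V|$.  Start a walk at $0$.  From $s \le t$, for each letter
$a$, it jumps with probability $T(t - f) / T(t - s)$ to the first
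occurrence $f$ of $a$ after $s$, where $f = t + 1$ if there is none.
These probabilities add up to at most $1$, and with the remaining
probability the walk dies.  By \eqref{eq:rec}, $w(V)$ is the probability
of reaching $t + 1$.  The walk has three properties.
\begin{itemize}
\item It moves by exactly one with probability at least $1/2$, and by at
    least $\ell$ with probability at most $C\phi^{-\ell}$.
\item If the next $\min(q, t - s)$ letters are distinct, it cannot die
    and it moves by at most $q$.
\item At a defect $s$, it dies with probability at least
    \begin{equation}\label{eq:die}
        \frac{T(t - s - q) - T(t - s - q - 1)}{T(t - s)},
    \end{equation}
    which is at least $c$.  For a defect of the form \eqref{eq:kink},
    the probability equals \eqref{eq:die}.
\end{itemize}

(a) Death is possible at no more than $qD$ sites when $t \ge q$, and
each is survived with probability at least $1/2$.  This gives the lower
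bound.  Next, from any site, the walk hits the first defect at or after
that site with probability at least $2^{-q}$.  So it dies before passing
this defect with probability at least $c$.  If it survives, let $J \ge 1$
be the number of defects left behind by the passing jump.  As $J$ has an
exponential tail, $\EE[e^{\beta J}; \text{survival}] \le 1$ for a small
constant $\beta > 0$.  Induction on the number of remaining defects
gives $w(V) \le e^{-\beta D}$.

(b) The walk hits the first defect $s$ with probability
$F_q(s) T(t - s) / T(t)$.  The product of this with \eqref{eq:die} is
$1 - \gamma \pm \eps$, which settles $D = 1$.  If $D \ge 2$, then with a
further probability at least $c$ the walk hits $s$, steps to $s + 1$,
and dies later.

(c) Let $A_a$ be the $\Sigma \times \Sigma$ matrix whose $(b, b')$ entry
is $1$ if $b \in \{a, b'\}$ and $0$ otherwise.  (These are the matrices
of Arnoux and Rauzy \cite{ArR91}.)  Let $A_V$ be their product along
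$V$.  By \eqref{eq:rec}, $Y(V) = \mathbf 1^\top A_V \mathbf 1$.  The
product along $q$ distinct letters is a positive matrix.  By the
Perron--Frobenius theorem, $A_\Gamma$ agrees entrywise with a positive
rank-one matrix up to a factor $1 \pm \eps$.  Hence
$Y(U\Gamma V) Y(\Gamma) = (1 \pm \eps) Y(U\Gamma) Y(\Gamma V)$.  Divide
by the same identity for a cyclic word.
\end{IEEEproof}

\section{Answering Question~\ref{que:3}}

A \emph{schedule} of length $t$ is a pair $(M, X)$ with $M \in \Sigma^t$
and $X \in [M]^n$.  Each strand takes the offered letter whenever that
is the next letter it needs.  The number of schedules is
$Q_n(t) \coloneqq \sum_M Z(M)^n$, the quantity in
\cite[Question~4]{WC24}.  Probabilities now refer to a uniformly random
schedule, and we write $\mu \coloneqq \rho t$.

Consider the defects of $M$ together with the two ends $0$ and $t$.
Link two of these when their distance is at most $n^2$, and call the
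connected components \emph{clusters}.  A defect that forms a cluster by
itself is a \emph{kink}.  It has the form \eqref{eq:kink}.  All other
defects are \emph{strays}.  Let $\mathcal K$ be the set of kinks, let
$k = |\mathcal K|$, and let $d$ be the number of strays.

When $t \ge q$, two equal adjacent letters always lie in the window of a
stray.  Also, $Z(Uab) \ge 2Z(U)$ for $a \ne b$.  Therefore
\begin{equation}\label{eq:double}
    Z(UV) \ge 2^{\lfloor |V|/2 \rfloor - qd} Z(U)
\end{equation}
for every word $U$ and every factor (contiguous subword) $V$ of $M$.

\begin{lemma}\label{lem:gas}
Let $t \ge q$.
\begin{itemize}
\item[(a)] $Q_n(t) = q!\, S(t)^n e^{\mu \pm \eps(1 + \mu)}$.
\item[(b)] There is $p = (1 \pm \eps)\rho$ with the following property.
    Let $\mathcal B$ contain each of $1, \dotsc, t$ independently with
    probability $p$.  For every family $\mathcal F$ of sets,
    \[
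        \EE[e^{cnd}; \mathcal K \in \mathcal F]
        \le e^{\eps(1 + \mu)} \Pr[\mathcal B \in \mathcal F].
    \]
\item[(c)] The probability that some strand takes no letter in the last
    $u$ cycles is at most $2n\, 2^{-u/2} e^{\eps(1 + \mu)}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Between consecutive clusters there is a cyclic factor of length $n$.  By
Lemma~\ref{lem:weight}, $w(M)^n$ is a product with one term per cluster.
A kink contributes $(1 \pm \eps)\rho$.  A cluster with $D \ge 2$ defects
and no end contributes at most
$2\min(\gamma', e^{-cD})^n \le \rho e^{-cnD}$.  A cluster with an end
and $D$ defects contributes at most $(1 + \eps) e^{-cnD}$.

A lineup is determined by its first $q - 1$ letters, its defects, and
the last letter in the window of each stray.  If $0$ is not a defect,
there are $q!$ choices for the first letters.  A cluster with $D \ge 1$
strays has at most $(Cn^2)^D$ descriptions once its first defect, or an
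end in it, is given.  We include the first $q - 1$ letters in this
description when $0$ is one of its defects.  Since
$Z(M) / S(t) \le w(M)$, the sum over the lineups with a given set of $k$
kinks satisfies
\[
    \sum_M \frac{Z(M)^n}{S(t)^n} e^{cnd}
    \le q!\, (1 + \eps) \bigl((1 + \eps)\rho\bigr)^k (1 + \eps\rho)^t
\]
if $c$ is small enough.  Summing over the sets of kinks gives the upper
bound in (a).

Conversely, each set of $k$ indices that are more than $n^2$ away from
each other and from the ends is the defect set of exactly $q!$ lineups.
These have $Z(M)^n \ge y^k S(t)^n$ with $y = (1 - \eps)\rho$.  Here
\eqref{eq:double} lets us pass from $Y$ to $Z$ when $k \ge 1$.  Let
$\Xi(m)$ be the sum of $y^k$ over such separated subsets of $m$
consecutive indices, with $\Xi(m) = 1$ for $m \le 0$.  The recurrence
$\Xi(m) = \Xi(m - 1) + y\, \Xi(m - n^2 - 1)$ shows first that
$\Xi(m) / \Xi(m - 1) \le 1 + y$, and then that this ratio is at least
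$1 + y(1 + y)^{-n^2}$ for $m \ge 1$.  So
$\Xi(t - 2n^2 - 1) \ge e^{\mu - \eps(1 + \mu)}$, which proves (a).

For (b), divide the displayed bound by (a) and set
$p / (1 - p) = (1 + \eps)\rho$.  For (c), the probability given $M$ is
at most $n Z(M_1 \dotsm M_{t-u}) / Z(M)$.  Apply \eqref{eq:double} and
then (b).
\end{IEEEproof}

So a typical lineup is cyclic except for kinks, which arrive at rate
$\rho$.  It remains to see how much is lost when the lineup is
forgotten.

\section{Answering Question~\ref{que:4}}

A \emph{rival} of a schedule $(M, X)$ is a common supersequence
$M' \ne M$ of $X$ with $|M'| \le |M|$.  Let $\Delta = \Delta(M, M')$ be
$|M|$ minus the length of a longest common subsequence of $M$ and $M'$.
For a rival, $\Delta \ge 1$, and at most $2\Delta$ insertions and
deletions turn $M$ into $M'$.

\subsection{One strand}

Call a position $i$ of $M$ \emph{regular} if there is no stray in
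$[i, i + 4q]$.  Then any $2q$ consecutive letters among the next $4q$
include all of $\Sigma$, as otherwise there would be two nearby defects.
Let $x \in [M] \cap [M']$ end at position $i$ of $M$, where $i = 0$ if
$x$ is empty.  Call $x$ a \emph{mismatch at $i$} if $i$ is regular and
the words $M/x$ and $M'/x$, truncated to at most $2q$ letters, are
different.  Let $m(x)$ be the number of prefixes of $x$ that are
mismatches.

If $i$ is regular and $x$ is not a mismatch, then the next letter of the
strand consumes identical factors of $M$ and $M'$.  We call such a step
\emph{parallel}.  Fix $\omega \in (0, 1)$ so small that
$(\gamma')^{1 - \omega} \le \gamma$.

\begin{lemma}\label{lem:one}
For all words $M$ and $M'$ with $|M| \ge q$,
\[
    \sum_{x \in [M] \cap [M']} e^{c\, m(x)}
    \le e^{-c\Delta + Cd}\, \frac{Y(M)^\omega Y(M')^{1 - \omega}}{q - 1}.
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:rec}, $\pi_a(V) \coloneqq Y(V/a) / Y(V)$ defines a
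probability vector, and $\pi_a(aV) \ge 1/2$.  We claim that $\pi(M/x)$
and $\pi(M'/x)$ are at distance at least $c$ when $x$ is a mismatch.

For $b \ne a$ we have $\pi_b(V) = \pi_b(aV) / \pi_a(aV)$, so $\pi(V)$ is
a Lipschitz function of $\pi(aV)$.  We may therefore remove the common
prefix of $M/x$ and $M'/x$, which has fewer than $2q$ letters.  Call the
remainders $V$ and $V'$.  By regularity and \eqref{eq:rec}, every entry
of $\pi(V)$ is at least $4^{-q} / q$.  If $V$ and $V'$ begin with
$a \ne b$, then $\pi_b(V') \ge 1/2$, while $\pi_b(V) \le 1/2 - c$
because there is a third letter.  If one of them is empty, its vector is
uniform, while the other vector has an entry at least $1/2 > 1/q$.  This
proves the claim.

Form the $q$-ary tree whose internal nodes are the common subsequences
and in which $x$ has the children $xa$, $a \in \Sigma$.  Let
$\Phi(x) \coloneqq Y(M/x)^\omega Y(M'/x)^{1 - \omega}$.  H\"older's
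inequality gives $\sum_a \Phi(xa) \le \Phi(x)$ at each internal node.
At a mismatch, the claim and compactness improve this by a constant
factor $e^{-2c_0} < 1$.  Give a leaf the $m$-value of its parent.  Then
\begin{equation}\label{eq:leaves}
    \sum_{\text{leaves } y} e^{2c_0 m(y)} \Phi(y)
    \le Y(M)^\omega Y(M')^{1 - \omega}.
\end{equation}

Follow the path to a leaf $y$, letting an absent letter consume the rest
of the word.  The factors consumed by parallel steps form a common
subsequence of $M$ and $M'$.  We count the other letters of $M$.
\begin{itemize}
\item Steps from mismatches consume at most $2q\, m(y)$ letters.
\item There are at most $Cd$ steps from irregular positions.  A step
    that consumes $\ell \ge q + 2$ letters contains the windows of at
    least $\ell - q$ strays.  So these steps consume at most $Cd$
    letters.
\item If $y \in [M]$, the suffix $M/y$ is left over.  By
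    \eqref{eq:double} and $Y(M/y) \ge 2$, its length is at most
    $C \ln \Phi(y) + Cd$.
\end{itemize}
Hence $\Delta \le C(m(y) + \ln \Phi(y) + d)$.  Since $\Phi(y) \ge 1$,
this gives $e^{c_0 m(y)} \Phi(y) \ge e^{c\Delta - Cd}$.

Finally, fix a letter $b$.  Assign to each internal node $x$ the $q - 1$
leaves of the form $x a b \dotsm b$ with $a \ne b$.  No leaf is assigned
twice, and these leaves have $m(y) \ge m(x)$.  Substitute into
\eqref{eq:leaves}.
\end{IEEEproof}

\subsection{All strands and all rivals}

For a rival $M'$, let $m(X)$ be the sum of $m(x)$ over the $n$ strands.

\begin{proposition}\label{pro:rival}
For every $M$ of length $t \ge n$,
\[
    \EE\Bigl[ \sum_{\text{rivals}} e^{c(n\Delta + m(X))} \Bigm| M \Bigr]
    \le e^{Cnd} \bigl(e^{\eps(1 + \mu + k + d)} - 1\bigr).
\]
\end{proposition}

\begin{IEEEproof}
Given $M$, the strands are independent and uniform on $[M]$.  We have
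$Y(M) \le (1 + 1/t)(q - 1) Z(M)$ and $T(|M'|) \le T(t)$.  By
Lemma~\ref{lem:one}, if $c$ is small enough, a given $M'$ contributes at
most
\begin{equation}\label{eq:term}
    3\, e^{-cn\Delta + Cnd} \bigl(w(M') / w(M)\bigr)^{(1 - \omega) n}.
\end{equation}

Choose a shortest script of insertions and deletions from $M$ to $M'$.
Subject to this, minimize the sum of the locations of the edits in $M$.
Consider the edits, the defects of $M$, and the two ends.  Link two of
these when their distance is at most $3n$, and call the components
\emph{zones}.  Between consecutive zones pick an unedited cyclic factor
of length $n$.  Each zone, extended through the adjacent picked factors,
gives a factor $P$ of $M$ and its edited version $P'$ in $M'$.  By
Lemma~\ref{lem:weight}(c), $w(M') / w(M)$ is the product of the terms
$(1 \pm \eps)\, w(P') / w(P)$.  There are four kinds of zones.

\emph{Only edits.}  Call such a zone \emph{free}.  Here $w(P) = 1$.  If
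$P'$ were cyclic, one of $P$ and $P'$ would be a suffix of the other.
We could then replace the edits by edits at the left end of $P$,
contrary to the choice of the script.  Also, $P'$ begins and ends in the
same order, so it cannot have exactly one defect.  Thus
$w(P') \le \gamma'$.

\emph{One end, and possibly edits.}  Here $w(P') \le 1 = w(P)$.

\emph{One kink, and possibly edits.}  Here $P'$ begins and ends in
different orders, so it has a defect.  Thus $w(P') \le (1 + \eps) w(P)$.

\emph{Any other zone.}  Let it have $E$ edits, $k'$ kinks, and $d'$
strays.  Each of its kinks is linked, through edits, to a defect or an
end more than $n^2$ away.  So each has at least $n/7$ edits within
distance $n^2/2$, and $k' \le 7E/n$.  Lemma~\ref{lem:weight}(a) gives
$w(P') / w(P) \le e^{C(d' + E/n)}$.

Consequently, \eqref{eq:term} is at most $3 e^{Cnd + \eps(1 + k + d)}$
times a product that has a factor $\eps$ for each edit and a factor
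$(\gamma')^{(1 - \omega) n} \le \rho$ for each free zone.

To sum over the scripts, split the edits into maximal chains in which
consecutive locations are at most $3n$ apart.  A chain either is a free
zone or has an edit within $3n$ of a defect or an end.  There are at
most $(Cn)^E$ chains of $E$ edits through a given location.  So the sum
of the product over all single chains is at most
\[
    \bigl(\rho t + 7n(k + d + 2)\bigr) \sum_{E \ge 1} (Cn\eps)^E
    \le \eps(1 + \mu + k + d).
\]
The sum over all nonempty sets of chains is therefore at most
$e^{\eps(1 + \mu + k + d)} - 1$.  The prefactor is absorbed by
$3e^a (e^b - 1) \le e^{3(a + b)} - 1$, valid for $a, b \ge 0$.
\end{IEEEproof}

\begin{corollary}\label{cor:short}
If $n \le t \le n^2 / \rho$, a random schedule has a rival with
probability at most $\eps$.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:gas}(b), $d = 0$ and $k \le 2n^2$ with probability at
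least $1 - \eps$.  Apply Proposition~\ref{pro:rival}.
\end{IEEEproof}

\section{Answering Question~\ref{que:5}}

\subsection{The intuition}

For fixed $n$ and very large $t$, almost every schedule has rivals.  We
will select one schedule for each tuple and show that the selection is
essentially local.  The danger is a rival that copies $M$ for a long
time while some strands run a few periods ahead of others.  A cyclic
stretch cannot detect this.  A kink can, because strands with different
shifts cannot all meet the same change of order at the right moment.
So each kink should cost such a rival a constant factor in probability.

\subsection{The formal proof}

A \emph{program} for $X$ is a sequence of cycles that produces $X$,
where a cycle consists of a letter and the set of strands that take it.
Fix a linear order on the subsets of $\{1, \dotsc, n\}$ in which larger
sets come first.  Compare programs by length, and then lexicographically
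by their sequences of sets.  A shortest program has no empty set, so its
sets determine its letters.  Hence $X$ has a unique least program, which
we call \emph{canonical}.  In it no strand passes over a letter that it
needs next, so it is a schedule.

If $G(t)$ is the number of canonical schedules of length $t$, then
\begin{equation}\label{eq:sum}
    N_n(t) = G(0) + \dotsb + G(t).
\end{equation}
A schedule without rivals is canonical.  Being canonical is preserved by
renaming letters.  An interval of cycles in a schedule is a schedule for
the letters written during that interval.  The comparison of programs
respects concatenation, so every interval of a canonical schedule is
canonical.

\begin{definition}
A \emph{bubble} is a schedule that is not canonical although all its
proper intervals are.
\end{definition}

Thus a schedule is canonical exactly when none of its intervals is a
bubble.

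\begin{proposition}\label{pro:bubble}
If $\mu = \rho t \ge n$, a random schedule of length $t$ is a bubble
with probability at most $e^{-c\mu}$.
\end{proposition}

\begin{IEEEproof}
Let $\delta$ be a small constant, let $\delta'$ be a much smaller one,
and put $u = \lceil \mu / (10n) \rceil$.  With probability
$1 - e^{-c\mu}$, the following hold.
\begin{itemize}
\item[(i)] $d \le \delta' \mu / n$, $k \le 2\mu$, and at least $\mu/4$
    kinks lie in the first half of $M$.
\item[(ii)] Every strand takes a letter in the last quarter.
\item[(iii)] Let $g_1, g_2, \dotsc$ be the distances between consecutive
    kinks.  There are no indices $a_1 < \dotsb < a_u$ and
    $b_1 < \dotsb < b_u$ with $a_i \ne b_i$ and $g_{a_i} = g_{b_i}$ for
    all $i$.
\end{itemize}
Indeed, (i) and (ii) follow from Lemma~\ref{lem:gas} and Chernoff's
bound.  For (iii), the distances in $\mathcal B$ form an initial segment
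of a sequence of independent geometric variables, whose atoms are at
most $p$.  Given the indices, at least $u/2$ pairs have the same sign of
$a_i - b_i$.  Reveal the variables in order to see that the equalities
have probability at most $p^{u/2}$.  The union bound gives
$\binom{\lceil 2\mu \rceil}{u}^2 p^{u/2} \le (Cn^2 \sqrt p)^u
\le e^{-c\mu}$, and Lemma~\ref{lem:gas}(b) applies.

Let $(M, X)$ be a bubble that satisfies (i)--(iii), and let $(M', X)$ be
canonical.  Then $M'$ is a rival.  We claim that
\begin{equation}\label{eq:claim}
    n\Delta + m(X) \ge \delta\mu.
\end{equation}
Given the claim, Proposition~\ref{pro:rival} and Markov's inequality
bound the probability of such bubbles by
$e^{-c\delta\mu + C\delta'\mu + \eps\mu}$.  This finishes the proof if
$\delta'$ is small enough.

Suppose that \eqref{eq:claim} fails.  A \emph{gap} of a word is a pair
$s < s'$ of consecutive defects, and its length is $s' - s$.  Call a gap
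of $M$ \emph{clean} if $s$ and $s'$ are kinks in the first half and no
strand has a mismatch in $[s - 2q, s' + q]$.  There are at least
$\mu/4 - 1 - d - 2m(X) \ge \mu/5$ clean gaps.

Fix a clean gap and a strand $x^i$.  All positions in $[s - 2q, s' + q]$
are regular.  By (ii), the strand uses a position in $[s - 2q, s]$, and
from there it makes parallel steps until it passes $s' + q$.  So there
is a shift $o_i$ such that $M'_{j + o_i} = M_j$ for $s < j \le s' + q$.
Moreover, the strand has received the same prefix after $s$ cycles of
$M$ as after $s + o_i$ cycles of $M'$.  The pair $(s + o_i, s' + o_i)$
is a gap of $M'$.  In this way each strand defines a strictly
increasing, length-preserving map $h_i$ from the clean gaps to the gaps
of $M'$.

If all $h_i$ agreed on some clean gap, the two schedules would pass
through the same tuple of prefixes.  Cut both of them there.  The two
parts of $(M, X)$ are canonical, so $(M, X)$ would be no greater than
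$(M', X)$, a contradiction.  So on every clean gap, two of the $h_i$
disagree.

Now fix a script of at most $2\Delta$ edits between $M$ and $M'$.  For
all but $C\Delta$ gaps $(s, s')$ of $M'$, the factor
$M'_{s+1} \dotsm M'_{s'+q}$ is an unedited copy of a factor of $M$.
This gives a strictly increasing, length-preserving map $h$ from these
gaps to gaps of $M$.  For each clean gap $g$, there is an $i$ for which
$h(h_i(g))$ is undefined or differs from $g$.  A single $i$ serves at
least $\mu / (5n)$ clean gaps.  Discard the at most $C\Delta + 2d$ of
them whose image is undefined or has a stray as an endpoint.  Since
$\Delta < \delta\mu / n$ and $\delta$ is small, at least $u$ remain.
They and their images violate (iii).
\end{IEEEproof}

\section{Answering Question~\ref{que:6}}

We now remove the bubbles by inclusion--exclusion and group the terms
into a renewal equation.  This is the idea behind the cluster method of
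Goulden and Jackson \cite{GoJ79} and the lace expansion of Brydges and
Spencer \cite{BrS85}.  To obtain exact renewals we use the splitting
technique of Nummelin \cite{Num78}.

\subsection{Checkpoints}

Let $C_0$ be a large constant, and let $B$ be
$\lceil C_0 n / \rho \rceil$ or the next integer.  For $t \ge 2B$ put
$j = \lfloor t/B \rfloor - 1$.  The intervals $(iB, iB + n]$,
$1 \le i \le j$, are the \emph{checkpoints}.

The \emph{state} between two cycles lists the next letter needed by each
strand, or the symbol $\dashv$ if the strand is finished.  A cycle with
letter $a$ replaces the coordinates equal to $a$ arbitrarily and keeps
the others.  A schedule is the same as a lineup with such a path of
states ending at $(\dashv, \dotsc, \dashv)$.

For one strand and a cyclic word $\Gamma$ of length $n$, the number of
paths from $b \in \Sigma$ to $b' \in \Sigma$ is $A_\Gamma(b, b')$.  The
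number from $b$ to $\dashv$ is
$Z(\Gamma/b) = (\sum_{b'} A_\Gamma(b, b') - 1) / (q - 1)$.  By the proof
of Lemma~\ref{lem:weight}(c), there are positive functions $r_\Gamma$
and $l_\Gamma$ with the following property.  For $\sigma \in \Sigma^n$
and any state $\sigma'$,
\begin{equation}\label{eq:mark}
    1 - \eps \le \frac{r_\Gamma(\sigma)\, l_\Gamma(\sigma')}
    {\#\{\text{paths from } \sigma \text{ to } \sigma'
    \text{ along } \Gamma\}} \le 1.
\end{equation}
Choose them for one $\Gamma$ and obtain the others by renaming letters.
Put $r_\Gamma(\sigma) = 0$ if $\sigma \notin \Sigma^n$.

Given a schedule, \emph{mark} its checkpoints independently.  If the
lineup is cyclic on a checkpoint and no strand is finished at its start,
mark it with the probability in \eqref{eq:mark}.  Otherwise leave it
unmarked.  The \emph{mass} of a schedule with marks is the conditional
probability of these marks.  The total mass is $Q_n(t)$.

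Require certain checkpoints to be marked.  Removing them cuts the time
axis into \emph{pieces}.  Let $f_0, \dotsc, f_v$ be functions of the
letters, states, and marks in the respective pieces, each invariant
under renaming letters.  Then
\begin{equation}\label{eq:factor}
    \sum \text{mass} \cdot f_0 \dotsm f_v
    = \langle f_0 \rangle \dotsm \langle f_v \rangle,
\end{equation}
where $\langle f_i \rangle$ does not depend on the other pieces or their
lengths.  Indeed, summing over the inside of a marked checkpoint leaves
$\sum_\Gamma r_\Gamma(\sigma) l_\Gamma(\sigma')$.  Define
$\langle f \rangle$ by summing $f$ over its piece, averaging over the
marks inside, with a factor $l_\Gamma$ if a checkpoint precedes the
piece and a factor $\sum_{\Gamma'} r_{\Gamma'}$ if one follows.  By
invariance the result does not depend on $\Gamma$.  Now sum from right
to left.

Call a checkpoint \emph{blocked} if it is unmarked or meets an interval
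that is a bubble.

\begin{lemma}\label{lem:block}
At least $j/3$ checkpoints are blocked with probability at most
$\eps^j$.
\end{lemma}

\begin{IEEEproof}
One of the following three events must occur.

\emph{At least $j/27$ checkpoints are unmarked.}  An unmarked checkpoint
contains the window of a stray, contains the window of a kink, starts
with a finished strand, or loses its coin toss.  One cause accounts for
$v = \lceil j/108 \rceil$ checkpoints.  Note that
$e^{\eps(1 + \mu)} \le 2^j$.  By Lemma~\ref{lem:gas}, the four
probabilities are at most $4^j$ times $e^{-cnv}$, $(np)^v$,
$2n\, 2^{-vB/2}$, and $\eps^v$, respectively.  Their sum is at most
$\eps^j$.

\emph{At least $j/9$ checkpoints meet a bubble of length at most $B/2$
and have no unmarked neighbor.}  Fix $\lceil j/18 \rceil$ of them with
indices of the same parity, in at most $2^j$ ways.  Condition on their
neighbors being marked.  Each fixed checkpoint lies in its own piece,
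and that piece must contain a bubble.  By \eqref{eq:factor} these events
are independent.  Each has the same conditional probability as in a
schedule with at most three checkpoints.  There the conditioning event
has probability at least $1 - \eps$ by the previous paragraph, and a
bubble has probability at most $\eps$ by Corollary~\ref{cor:short}.  The
total is again at most $\eps^j$.

\emph{At least $j/9$ checkpoints meet a bubble longer than $B/2$.}  Such
bubbles cover at least $jB/27$ cycles.  A family of intervals has a
disjoint subfamily that covers half of its union.  So there are disjoint
long bubbles of total length at least $jB/54$.  There are at most $Cj$
of them, and at most $B^{Cj} \le e^{Cnj}$ choices for their positions.
A schedule is determined by its restrictions to these intervals and to
the intervals between them.  Lemma~\ref{lem:gas}(a) gives
\[
    Q_n(s) = \phi^{ns} \exp\bigl((1 \pm \eps)\rho s \pm Cn\bigr)
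    \qquad (s \ge 0).
\]
By Proposition~\ref{pro:bubble}, the probability is at most
$e^{Cnj - c\rho jB}$, where $c$ and $C$ do not depend on $C_0$.  This is
at most $\eps^j$ once $C_0$ is large.
\end{IEEEproof}

\subsection{The renewal equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Short lineups.}  Two different cyclic words of length $t$ share at
most $(1 - c) S(t)$ subsequences.  This follows from Lemma~\ref{lem:one}
for large $t$, and it is clear for bounded $t$.  Also
$\binom{z}{n} \le (z / S(t))^n \binom{S(t)}n$ for integers
$0 \le z \le S(t)$.  By Bonferroni's inequality, for every $t \ge q$ the
cyclic lineups alone produce
\begin{equation}\label{eq:cyclic}
    (1 \pm \eps)\, q!\, S(t)^n \text{ tuples}, \quad
    (1 \pm \eps)\, q! \tbinom{S(t)}n \text{ sets}.
\end{equation}
For $t \le n$, Lemma~\ref{lem:gas}(a) gives matching upper bounds on
$N_n(t)$ and $N^*_n(t)$.  So in this range the theorem holds for any
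$K_n$ and $\theta_n$ of the stated sizes.

\emph{Expansion.}  Let $t \ge 2B$.  The indicator of being canonical is
$\sum_F (-1)^{|F|}$, where $F$ runs over all sets of bubbles in the
schedule.  For each $F$, cut at the marked checkpoints that meet no
member of $F$.  When the cuts are fixed, the sum over $F$ is a product
over the pieces.  The factor $\chi$ of a piece is the sum of
$(-1)^{|F|}$ over the sets $F$ of bubbles in the piece that meet all its
marked checkpoints.

Suppose that the piece contains $h$ checkpoints.  Then $\chi = 0$ unless
all $h$ are blocked.  Inclusion--exclusion over sets $J$ of its marked
checkpoints gives
\[
    \chi = \sum_J (-1)^{|J|}\,
    \mathbf 1[\text{every bubble in the piece meets } \textstyle\bigcup J],
\]
so $|\chi| \le 2^h$.

Fix the residue of $t$ modulo $B$, and let $t_j$ be the length with this
residue and $j$ checkpoints.  Let $L_h$, $W_h$, and $R_h$ be
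$\langle \chi \rangle$ for a left, middle, and right piece with $h$
checkpoints.  Let $O_j$ be the total of the terms without any cut.  By
\eqref{eq:factor},
\begin{equation}\label{eq:renewal}
    G(t_j) = O_j + \sum L_{h_0} W_{h_1} \dotsm W_{h_{v-1}} R_{h_v},
\end{equation}
summed over $v \ge 1$ and $h_0 + \dotsb + h_v = j - v$.

\emph{Sizes of the terms.}  Let $L$, $W$, and $R$ be $\langle 1 \rangle$
for the three kinds of pieces without checkpoints.  Then $LW^{j-1}R$ is
the mass of the event that all checkpoints are marked.  For $j = 1, 2$
this is $(1 \pm \eps) Q_n(t_j)$ by Lemma~\ref{lem:block}.  So
Lemma~\ref{lem:gas}(a) gives
\begin{equation}\label{eq:W}
    W = (1 \pm \eps)\, \phi^{nB} e^{\rho B}, \quad
    Q_n(t_j) = LW^{j-1}R\, e^{\pm \eps j}
\end{equation}
for all $j \ge 1$.  Normalize by
\[
    \hat L_h = \frac{L_h}{LW^h}, \quad
    \hat W_h = \frac{W_h}{W^{h+1}}, \quad
    \hat R_h = \frac{R_h}{W^h R},
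\]
and $\hat O_j = O_j / (LW^{j-1}R)$.  Corollary~\ref{cor:short}, applied
at length $t_2$, shows that $\hat L_0$, $\hat W_0$, and $\hat R_0$ are
$1 \pm \eps$.  For $h \ge 1$, take a schedule with $h + 2$ checkpoints
and cut at the first and the last.  Since $h \ge (h + 2)/3$,
Lemma~\ref{lem:block} gives
$L |W_h| R \le 2^h \eps^{h+2} Q_n(t_{h+2})$.  Thus
$|\hat W_h| \le \eps^h$.  The same argument with one cut or no cut
bounds $|\hat L_h|$, $|\hat R_h|$, and $|\hat O_h|$ by $\eps^h$.

\emph{The pole.}  In terms of generating functions, \eqref{eq:renewal}
reads
\[
    \sum_{j \ge 1} \frac{G(t_j)\, z^j}{LW^{j-1}R}
    = \hat O(z) + \frac{z \hat L(z) \hat R(z)}{1 - z \hat W(z)}.
\]
On a disk $|z| \le e^{cn}$, the functions $\hat L$, $\hat W$, $\hat R$,
and $1 + \hat O$ are analytic and within $\eps$ of $1$.  By Rouch\'e's
theorem, the denominator has exactly one zero $z_0$ there.  It is real,
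and $z_0 = 1 \pm \eps$.  The residue of the right side at $z_0$ is
$-1 \pm \eps$, and the right side is bounded by a constant on the
boundary circle.

Define $\theta_n$ and $\lambda = \phi^n e^{\theta_n}$ by
$\lambda^B = W / z_0$.  They do not depend on the residue of $t$.  By
\eqref{eq:W}, $\theta_n = \rho \pm \eps / B = (1 \pm \eps)\rho$.  Let
$\alpha = \lim S(t) / \phi^t$.  Cauchy's formula, together with
$LR = (1 \pm \eps)\, q!\, \alpha^n \lambda^{t_1}$, gives
\begin{equation}\label{eq:G}
    G(t_j) = q!\, K \alpha^n \lambda^{t_j} (1 \pm \eps^j),
\end{equation}
where $K = 1 \pm \eps$ may depend on the residue but not on $j$.

This holds for two consecutive values of $B$, and both give
$\lambda = \lim G(t)^{1/t}$.  So $G(t) / \lambda^t$ converges along each
residue class for two coprime moduli.  A class for one modulus meets
every class for the other infinitely often.  Hence $K$ does not depend
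on the residue.

\emph{Summing up.}  For $n \le t < 2B$, Corollary~\ref{cor:short} gives
$G(t) = (1 \pm \eps) Q_n(t)$.  For $t \ge 2B$ we have
$nj \ge c(n + \rho t)$.  Hence, for all $t \ge n$,
\[
    G(t) = q!\, K \alpha^n \lambda^t
    \bigl(1 + O(e^{-c(n + \rho t)})\bigr).
\]
Also $N_n(n - 1) \le Q_n(n) - G(n) \le \eps Q_n(n)$.  Summing as in
\eqref{eq:sum} proves the formula for $N_n(t)$, with
$K_n = K / (1 - 1/\lambda)$.  Here we use
$S(t)^n = \alpha^n \phi^{nt} (1 + O(e^{-ct}))$ for $t \ge n$.

Finally, let $t \ge n$.  At most $n^2 Q_{n-1}(t)$ tuples repeat a
strand.  By Lemma~\ref{lem:gas}(a) and $N_n(t) \ge S(t)^n$, they form a
fraction $O(e^{-ct})$ of all tuples.  Likewise
$n! \binom{S(t)}n = S(t)^n (1 + O(e^{-ct}))$.  The formula for
$N^*_n(t)$ follows.
\end{IEEEproof}

Comparing Theorem~\ref{thm:main} with \eqref{eq:cyclic} tells us when
cyclic lineups are enough.

\begin{corollary}
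Let $q \ge 3$, $t \ge q$, and $n_0 \le n \le S(t)$.  Among the
$n$-element sets that can be written in $t$ cycles, the fraction that
fit a cyclic lineup of length $t$ is $(1 + O(e^{-cn})) e^{-\theta_n t}$.
As $n \to \infty$, it tends to $1$ if $t\gamma^n \to 0$ and to $0$ if
$t\gamma^n \to \infty$.
\end{corollary}

For DNA the transition is at $n \approx 50.15 \ln t$.

\section{Answering Question~\ref{que:7}}\label{sec:alg}

We use the estimator of Karp, Luby, and Madras \cite{KLM89} for the size
of a union.  Applied directly, it would face an exponentially small mean
and exponentially many lineups.  Theorem~\ref{thm:main} removes the
first obstacle and Proposition~\ref{pro:rival} removes the second.

For bounded $n$ we use a theorem of Meel and de Colnet \cite{MdC25}: the
number of assignments accepted by a nondeterministic read-once branching
program has a fully polynomial randomized approximation scheme.  Here
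read-once means that no path tests a variable twice.  Different paths
may test the variables in different orders.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fpras}]
If $t < q$, there are boundedly many lineups, and inclusion--exclusion
gives the exact answers.  Let $t \ge q$ and $H = \ln(2t/\xi)$.  If
$n \ge C_1 H$ for a large constant $C_1$, output $q!\, S(t)^n$ and
$q! \binom{S(t)}n$.  This is correct by Theorem~\ref{thm:main}.  From
now on $n < C_1 H$, so $e^{O(n)}$ is polynomial in $t/\xi$.  Failure
probabilities are reduced by taking medians.

\emph{Tuples, $n < n_0$.}  Pad each strand to length $t$ with the symbol
$\dashv$, and encode the symbols in binary.  A branching program keeps
track of the time and the $n$ current positions.  In each cycle it
guesses a letter and a set of strands, and verifies the next symbols of
those strands.  At the end it verifies that all unread symbols are
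padding.  It is read-once, has size $O(t^{n+2})$, and accepts exactly
$N_n(t)$ assignments.  Apply \cite{MdC25}.

\emph{Tuples, $n \ge n_0$.}  Let $\ell = \lceil C_2 H / \rho \rceil$ for
a large constant $C_2$.  By Theorem~\ref{thm:main}, for $s \ge \ell$ the
sequence $N_n(s) / S(s)^n$ is geometric up to a factor
$1 \pm \xi / (20t)$.  If $t > \ell$, we can extrapolate from $s = \ell$
and $s = \ell + 1$.  So it suffices to estimate $N_n(s)$ up to a factor
$1 \pm \xi / (20t)$ for $q \le s \le \ell + 1$.

Dynamic programming over the $(q + 1)^n$ states computes $Q_n(s)$ and
samples a uniform schedule $(M, X)$ in polynomial time.  Let $\nu(X)$ be
the number of common supersequences of $X$ of length $s$.  Then
\[ \EE[1 / \nu(X)] = N_n(s) / Q_n(s) \ge e^{-O(H)} \]
by Lemma~\ref{lem:gas}(a).  Polynomially many samples therefore suffice,
provided that we can compute $\nu(X)$.

If $s < n$, try all $q^s$ lineups.  Otherwise, try only the $M'$ with
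$\Delta(M, M') \le D \coloneqq \lceil C_3 H / n \rceil$.  They are
obtained from $M$ by $\min(D, s)$ deletions and as many insertions.
Since $s / D \le e^{O(n)}$, there are at most $e^{O(nD)} = e^{O(H)}$ of
them.  For any constant $A$, Lemma~\ref{lem:gas}(b) gives
$nd + k = O(H)$ except with probability $e^{-AH}$.  For such $M$,
Proposition~\ref{pro:rival} shows that a rival with $\Delta > D$ exists
with probability at most $e^{-cC_3 H + O(H)}$, where the last constant
does not depend on $C_3$.  Take $A$ and then $C_3$ large.  Then $\nu(X)$
is computed correctly for all samples with probability close to $1$.

\emph{Sets.}  If $n > S(t)$, the answer is $0$.  Otherwise use the
inversion formula
\[
    N^*_n(t) = \frac1{n!} \sum_{i=1}^n (-1)^{n-i}
    \genfrac{[}{]}{0pt}{}{n}{i} N_i(t),
\]
in which $\genfrac{[}{]}{0pt}{}{n}{i}$ counts the permutations of $n$
points with $i$ cycles.  By Burnside's lemma, the same sum without signs
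counts the synthesizable multisets of size $n$.  There are at most
$(4q)^n N^*_n(t)$ of these.  Indeed, if $t \ge n$, every lineup has more
than $n$ subsequences.  So each multiset is supported in a synthesizable
$n$-element set, and such a set supports at most $4^n$ multisets.  If
$t < n$, each of the at most $q^n$ lineups gives at most
$4^n \binom{S(t)}n \le 4^n N^*_n(t)$ multisets.  Hence it suffices to
estimate every $N_i(t)$ up to a factor $1 \pm \xi (4q)^{-n}$.  The
algorithm for tuples does this in polynomial time.
\end{IEEEproof}

\section{Conclusion}

For each fixed alphabet of at least three letters, including the DNA
alphabet, Question~\ref{que:1} now has two answers.  One is an
asymptotic formula that holds for all large $n$ and all $t \ge q$.  The
other is a polynomial-time randomized approximation that works for all
$n$ and $t$.

Questions~\ref{que:2} and~\ref{que:3} identified the kink as the
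cheapest departure from a cycle and found its rate $\gamma^n$.
Questions~\ref{que:4} and~\ref{que:5} showed that kinks can be read off
the strands and that they keep the strands synchronized.
Questions~\ref{que:6} and~\ref{que:7} turned this into a renewal
equation and an algorithm.

We have not computed $n_0$, and we do not know whether the growth is
purely exponential for $2 \le n < n_0$.  Neither theorem covers $q = 2$.
Two letters have only one cyclic order, so a binary kink leaves no
lasting sign in the strands, and our argument breaks down.

\end{document}
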